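# The Price of an Unknown Alternative in Multivariate Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal false discovery rate (FDR) procedures rank hypotheses by a likelihood ratio that depends on the unknown distribution of the non-null effects. This paper determines, up to a vanishing error, the minimax loss of power caused by having to learn that distribution. We consider $n$ independent statistics with a known null law and a growing number of signals, sparse or dense, drawn from an arbitrary mixture over a given family. Procedures are required to respect the marginal FDR of the oracle asymptotically. Under an entropy condition and two continuity conditions, the minimax loss equals the most that the oracle could gain by being told which signals have a likelihood ratio above $n$ under their own parameter. It is attained by a Benjamini–Hochberg procedure with finite-sample FDR control. The conditions hold for Gaussian $z$-values with effects in any subset of $\mathbb R^d$ when $\log d=o(\sqrt{\log n})$. For sparse Gaussian signals with unrestricted effects, the loss has an explicit form in every dimension. It is the largest probability that a signal passes the Bonferroni threshold in its own direction and is missed by the $\chi^2$ test whose level is the non-null proportion.

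## 1 Introduction

Large-scale studies often record several measurements for each hypothesis, such as the expression and methylation of a gene, or the association of a variant with many traits. The procedure of Benjamini and Hochberg (BH) [3] controls $\mathrm{FDR}=\mathbb E[V/(R\vee1)]$, where $V$ of the $R$ rejections are false and $S=R-V$ are true. However, it takes one $p$-value per hypothesis, and its power depends on how the measurements are combined.

If the distribution of the non-null statistics is known, the best combination is the local false discovery rate [8]. Sun and Cai [25] showed that thresholding it is optimal for a given marginal rate $\mathrm{mFDR}=\mathbb EV/\mathbb ER$. In practice this oracle rule has to be estimated. Alishahi, Ehyaei and Shojaie [2] observed that the plug-in rule loses FDR control rapidly as the dimension grows. They proposed nested rejection regions learned from earlier rejections, aiming at exact FDR control together with asymptotic oracle power. Their optimality analysis concerns one fixed density, and in their simulations the gap to the oracle widens with the dimension. This raises the question of how much of the gap any method could close.

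Later work has made it possible to learn the test statistic without losing validity. BONuS [16] and AdaDetect [17] control the FDR in finite samples, and [17] bounds the power of several learned scores. Chakraborty, Lee and Katsevich [5] compute the limiting power of three such procedures in high dimensions when all effects lie along one direction. These results concern particular procedures. Limits that apply to all procedures are available for a known model [20], for sparse univariate signals [1], and for univariate statistics with an unknown null [24]. To our knowledge, the unavoidable cost of an unknown multivariate alternative has not been determined.

In this paper, we determine that cost. Each non-null statistic has its own parameter $\theta$, with likelihood ratio $k_\theta$ against the null, and the parameters are drawn from an unknown prior. Let $\Pi(Q)$ be the power of the oracle for a prior $Q$. Let $\Pi^\sharp(Q)$ be its power when it is also told which hypotheses are non-null with $k_\theta(Z)>n$. Under conditions (A1)–(A3) below, and among procedures that asymptotically respect the oracle's mFDR,

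$$\text{minimax loss of power}=\sup_Q\{\Pi^\sharp(Q)-\Pi(Q)\}+o(1).$$

The same formula covers sparse and dense signals, and it is attained with finite-sample FDR control. Under the same conditions, and if the family contains arbitrarily weak effects, it reduces the question of whether the oracle can be matched to a minimax problem about a *single* hypothesis. For $n^{1-\beta}$ Gaussian signals with unrestricted effects in dimension $d\sim\kappa\log n$, the loss jumps from 0 to 1 at $\frac\kappa2\log(1+2/\kappa)=1-\beta$.

The proofs use several known devices. The upper bound combines Maurey's sampling argument [22], which is related to soft covering [12], with tests against convex sets in the tradition of Le Cam [15]. The lower bound uses a prior with many random atoms, similar in spirit to the random constructions in [14, 23].

The rest of the paper is organized as follows. Section 2 states the main theorem. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats Gaussian $z$-values and gives an explicit procedure for the sparse case. Section 6 concludes with a discussion.

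## 2 Oracle Decision Rules and Minimax Regret

Let $F_0$ be a known null distribution on a measurable space. Let $\{P_\theta:\theta\in\Theta\}$ be a known family of alternatives, with jointly measurable likelihood ratios $k_\theta=dP_\theta/dF_0$. For a prior $Q$ on $\Theta$, put $F_Q=\int P_\theta\,dQ$ and $L_Q=\int k_\theta\,dQ$.

The $n$ hypotheses are independent. Each is null with probability $\pi_0=1-\varepsilon$, in which case $Z_i\sim F_0$. Otherwise $\theta_i\sim G$ and $Z_i\sim P_{\theta_i}$, where the prior $G$ is unknown and arbitrary. Thus $Z_i\sim F=\pi_0F_0+\varepsilon F_G$. The target level $q\in(0,1)$ is fixed. Everything else, including the sample space, may depend on $n$. Throughout, we assume

$$s:=n\varepsilon\to\infty,\qquad \limsup\varepsilon<1 .$$

A *test* is a measurable function $\varphi$ with values in $[0,1]$. We write $F\varphi=\int\varphi\,dF$ and call $F_0\varphi$ the level of $\varphi$. Applying $\varphi$ to every hypothesis gives $\mathrm{mFDR}\le\pi_0q$ exactly when $F_0\varphi\le qF\varphi$. Equivalently,

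$$F_G\varphi\ge\lambda F_0\varphi,\qquad \lambda=\lambda(q)=\frac{1/q-\pi_0}{\varepsilon}=1+\frac{1-q}{q\varepsilon}\le\frac1{q\varepsilon}. \tag{1}$$

We call such a test *feasible*. The oracle power is

$$\Pi(G)=\Pi_q(G)=\max\{F_G\varphi:\ F_G\varphi\ge\lambda F_0\varphi\}.$$

This is the power of the rule of [25] at the level $\pi_0q$ used by BH, which is also the benchmark in [2]. If $\pi_0>q$ is fixed and known, replacing $q$ by $q/\pi_0$ gives the results at the full level.

**Definition 1.** The power of a possibly randomized procedure $\delta$ is $\mathrm{Pow}(\delta,G)=\mathbb E_GS/s$, and its regret is

$$\mathrm{Reg}(\delta)=\sup_G\{\Pi(G)-\mathrm{Pow}(\delta,G)\}.$$

A sequence of procedures is *calibrated* if $\mathbb E_GV\le\pi_0q\,\mathbb E_GR+o(s)$ uniformly in $G$.

Calibration holds a procedure to the same standard as the oracle. It excludes, for instance, rejecting everything with probability $q$, which controls the FDR and has power $q$ without using the data (see [1, 20]). Theorem 6 also gives a bound for procedures that only control the FDR.

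We next define a better informed oracle. It rejects every non-null hypothesis with $k_{\theta_i}(Z_i)>n$ and applies a test $\varphi$ to the others. Under the prior $Q$, its power is

$$F_Q^\sharp\varphi=\int\mathbb E_\theta\max\{\varphi(Z),1_{\{k_\theta(Z)>n\}}\}\,dQ(\theta)\ \ge\ F_Q\varphi .$$

Let

$$\Pi^\sharp(Q)=\max\{F^\sharp_Q\varphi:\ F^\sharp_Q\varphi\ge\lambda F_0\varphi\},\qquad \Delta_n=\sup_Q\{\Pi^\sharp(Q)-\Pi(Q)\}.$$

The tests of level at most $a$, or exactly $a$, form a convex weak\* compact subset of $L^\infty(F_0)$. Both $F_Q\varphi$ and $F^\sharp_Q\varphi$ are continuous and affine in $\varphi$, and affine in $Q$. Hence the maxima above are attained. By the minimax theorem [10], an optimization over such tests may also be interchanged with an optimization over any convex set of priors.

Let $N(\gamma)$ be the smallest size of a $\gamma$-net of $\{\min(k_\theta,n):\theta\in\Theta\}$ in $L^1(F_0)$, with centers in that set. We use the following conditions.

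- **(A1)** For some $B=B_n\to\infty$, $\ \sup_\theta P_\theta(n/B<k_\theta\le nB)\to0$.
- **(A2)** For the same $B$, $\ \log N(\gamma)=o(B)$ for every fixed $\gamma>0$.
- **(A3)** If $q_n\to q$, then $\sup_Q|\Pi_{q_n}(Q)-\Pi_q(Q)|\to0$.

Condition (A1) says that no likelihood ratio concentrates near $n$. Condition (A2) restricts the individual alternatives, whose mixtures may form a far larger class. Condition (A3) excludes jumps of the oracle power at a critical level (cf. [6]). Section 5 verifies these conditions for Gaussian $z$-values.

**Theorem 1.** *Assume (A1) and (A3).*

1. *Every calibrated sequence of procedures, even one that knows $\varepsilon$, has $\mathrm{Reg}\ge\Delta_n-o(1)$.*
2. *If (A2) also holds, then Algorithm 1, tuned as in (3), is calibrated and has $\mathrm{Reg}\le\Delta_n+o(1)$. Its FDR is at most $qn_0/n$ for every fixed configuration of independent statistics with $n_0$ nulls.*

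The role of the threshold $n$ can be explained informally. A feasible rejection region has null mass of order at most $s/n$. An alternative whose likelihood ratio stays well below $n$ occupies null mass well above $1/n$. The region therefore has room for far fewer than $s$ essentially different alternatives of this kind, and $s$ signals suffice to learn them. Above $n$, there is room for more alternatives than there are signals.

## 3 A Lower Bound for All Calibrated Procedures

*Proof of Theorem 1, part 1.* Fix any sequence of priors $Q$, and let $M=\lceil s\sqrt B\rceil$. Draw $\vartheta_1,\dots,\vartheta_M$ independently from $Q$, and let $G$ be their empirical distribution. Expectations below include this draw. We show that a calibrated procedure does no better than the oracle for $Q$, while the oracle for $G$ does as well as the informed oracle for $Q$.

For a calibrated procedure $\delta$, define the nonrandom test

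$$\varphi(z)=\frac1n\sum_{i=1}^n\mathbb P(\delta\text{ rejects hypothesis }i\text{ when }Z_i\text{ is replaced by }z).$$

A null $Z_i$ is independent of the other statistics, so $\mathbb EV=n\pi_0F_0\varphi$.

A non-null hypothesis picks one of the $M$ atom indices uniformly. With probability at least $1-s/M$, no other non-null hypothesis picks that index. On this event its parameter is a fresh draw from $Q$, so $Z_i\sim F_Q$ independently of the other statistics. Hence $|\mathbb ES/s-F_Q\varphi|\le s/M\to0$.

Averaging the calibration inequality over $G$ gives $(1-\pi_0q)\mathbb EV\le\pi_0q\,\mathbb ES+o(s)$. Dividing by $\pi_0qs$, we obtain $\lambda F_0\varphi\le F_Q\varphi+o(1)$. By Lemma 2 below,

$$\mathbb E\,\mathrm{Pow}(\delta,G)=F_Q\varphi+o(1)\le\Pi(Q)+o(1). \tag{2}$$

Now let $\psi$ attain $u=\Pi^\sharp(Q)$, and put

$$\varphi_G=\max\{\psi,\,1_{\{\max_jk_{\vartheta_j}>nB\}}\}.$$

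By Markov's inequality and (1), $\lambda F_0\varphi_G\le u+M/(qsB)=u+o(1)$. Moreover,

$$F_G\varphi_G\ge\frac1M\sum_{j=1}^M\mathbb E_{\vartheta_j}\max\{\psi,1_{\{k_{\vartheta_j}>nB\}}\}.$$

The summands are independent and lie in $[0,1]$. By (A1), their mean is $u-o(1)$. Thus $F_G\varphi_G\ge u-o(1)$ with probability tending to one, and Lemma 2 gives $\mathbb E\,\Pi(G)\ge u-o(1)$.

Together with (2), this yields $\mathrm{Reg}(\delta)\ge\Pi^\sharp(Q)-\Pi(Q)-o(1)$. Choosing $Q$ to approach the supremum completes the proof. ∎

**Lemma 2.** *Assume (A3), and let $r_n\downarrow0$. Uniformly over all $Q$ and $\varphi$ with $F_Q\varphi\ge\lambda F_0\varphi-r_n$, we have $F_Q\varphi\le\Pi(Q)+o(1)$.*

*Proof.* There is nothing to prove if $F_Q\varphi\le\sqrt{r_n}$. Otherwise $\lambda F_0\varphi\le(1+\sqrt{r_n})F_Q\varphi$. So $\varphi$ is feasible at the level $q_n$ defined by $\lambda(q_n)=\lambda/(1+\sqrt{r_n})$. Since $q_n\to q$, (A3) applies. ∎

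## 4 A BH Procedure That Attains the Bound

In general $F_G$ cannot be estimated consistently. We instead cover the set of all priors by a small number of convex cells, on each of which the *informed* oracle is nearly constant. Each cell contributes one maximin test, and held-out data choose among these tests.

### 4.1 Construction of the Procedure

Let $\gamma=\gamma_n\in(0,1/2)$ tend to zero slowly enough that

$$\gamma^5s\to\infty,\qquad \log N(\gamma)=o(\gamma^6B),\qquad \sup_\theta P_\theta(n/B<k_\theta\le n)+1/B\le\gamma. \tag{3}$$

Under (A1) and (A2), this is possible for all large $n$. The first requirement in (3) is the only information about $\varepsilon$ that the procedure uses.

**Lemma 3.** *For each $a\in(0,1]$, the priors on $\Theta$ can be covered by at most $(2/\gamma)N(\gamma)^{na/(B\gamma^3)}$ convex cells such that, for $Q$ and $Q'$ in the same cell,*

$$|F^\sharp_Q\varphi-F^\sharp_{Q'}\varphi|\le9\gamma\quad\text{whenever }F_0\varphi\le a/\gamma .$$

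*Proof.* Put $K_\theta=k_\theta1_{\{k_\theta\le n\}}$, $K_Q=\int K_\theta\,dQ$ and $b_Q=1-F_0K_Q$. Then $F^\sharp_Q\varphi=b_Q+F_0(\varphi K_Q)$. All norms below are taken under $F_0$.

Let $\tau=n/B$. Truncate the members of a minimal $\gamma$-net at $\tau$, and call the results $e_1,\dots,e_N$. They satisfy $\|e_j\|_2^2\le\tau$. By (3),

$$\|K_\theta-\min(k_\theta,\tau)\|_1\le P_\theta(\tau<k_\theta\le n)+\tau F_0(k_\theta>n)\le\gamma .$$

So every $K_\theta$ is within $2\gamma$ of some $e_j$ in $L^1$. Consequently, every $K_Q$ is within $2\gamma$ of a convex combination $\bar e$ of the $e_j$.

Let $J=\lfloor a\tau/\gamma^3\rfloor$. Let $\mathcal G$ be the set of averages of $J$ of the $e_j$, with repetitions allowed, and take $\mathcal G=\{0\}$ if $J=0$. If $J\ge1$, sampling $J$ terms according to the weights of $\bar e$ gives mean squared $L^2$ error at most $\tau/J$. If $J=0$, we have $\|\bar e\|_2^2\le\tau$. In either case some $g\in\mathcal G$ satisfies

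$$\|\bar e-g\|_2^2\le2\tau/(J+1)\le2\gamma^3/a.$$

By the Cauchy–Schwarz inequality,

$$|F_0(\varphi K_Q)-F_0(\varphi g)|\le4\gamma\quad\text{whenever }F_0\varphi\le a/\gamma. \tag{4}$$

For $g\in\mathcal G$ and an integer $0\le i\le1/\gamma$, define a cell as the set of priors $Q$ that satisfy (4) and $i\gamma\le b_Q\le(i+1)\gamma$. These cells are convex, cover all priors, and have the stated property. There are at most $(2/\gamma)N^J$ of them. ∎

For each nonempty cell $\mathcal C$, the minimax theorem provides a test $\varphi_{\mathcal C}$ of level exactly $a$ such that

$$\inf_{Q\in\mathcal C}F_Q\varphi_{\mathcal C}=\inf_{Q\in\mathcal C}\ \max_{F_0\varphi\le a}F_Q\varphi. \tag{5}$$

Let $\mathcal L_a$ be the list of these tests, and define the grid of levels

$$\mathcal A=\{\gamma^{-4}(1+\gamma)^i/n:\ i=0,1,\dots\}\cap(0,1].$$

> **Algorithm 1: BH with a selected maximin test**
>
> 1. Set aside $T=\lceil\gamma n\rceil$ hypotheses at random. They will not be rejected. Let $\hat F$ be the empirical distribution of their statistics.
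> 2. Find the largest $\hat a\in\mathcal A$ for which some $\hat\varphi\in\mathcal L_{\hat a}$ satisfies $\hat F\hat\varphi\ge(1+2\gamma)\hat a/q$. If there is none, reject nothing.
> 3. Flag each of the other $m=n-T$ hypotheses independently with probability $\hat\varphi(Z_i)$. Put $p_i=\hat a$ if hypothesis $i$ is flagged, and $p_i=1$ otherwise.
> 4. Apply BH at level $q$ to these $m$ values.

Here BH rejects the hypotheses with $p_i\le qR/m$, where $R$ is the largest $r$ such that $\#\{i:p_i\le qr/m\}\ge r$.

*Proof of Theorem 1, part 2.* FDR control and calibration follow from Lemma 4 below. It remains to bound the regret. All limits in this proof are uniform in $G$.

Fix $x\in(0,1)$. By (A3), we can choose a fixed $q_1<q$ such that, for large $n$, $\Pi_{q_1}(Q)\ge\Pi(Q)-x$ for all $Q$. Taking $q_1$ close enough to $q$, we also have

$$1-x\le\lambda/\lambda_1\le q_1/q<1,\qquad\text{where }\lambda_1=\lambda(q_1).$$

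Given $G$, put $v=\Pi(G)-\Delta_n-3x$. If $v<x$, the loss of power at $G$ is at most $\Delta_n+4x$. We may therefore assume $v\ge x$. Let $a$ be the largest element of $\mathcal A$ not exceeding $v/\lambda_1$. Since $v/\lambda_1\ge xq_1s/n$, (3) shows that $a$ exists for large $n$, and $a\ge v/\{(1+\gamma)\lambda_1\}$.

*Step 1: the list $\mathcal L_a$ contains a good test.* Let $\mathcal C$ be a cell at level $a$ that contains $G$, and let $\psi$ attain $u=\Pi_{q_1}(G)\ge x$. For large $n$, $F_0\psi\le1/\lambda_1\le a/\gamma$. Thus, for every $Q\in\mathcal C$,

$$F^\sharp_Q\psi\ge F_G\psi-9\gamma=u-9\gamma\ge(\lambda/\lambda_1)u\ge\lambda F_0\psi .$$

It follows that $\Pi^\sharp(Q)\ge u-9\gamma\ge\Pi(G)-2x$. By the definition of $\Delta_n$ and the choice of $q_1$,

$$\Pi_{q_1}(Q)\ge\Pi^\sharp(Q)-\Delta_n-x\ge v\ge\lambda_1a .$$

Multiplying the test that attains $\Pi_{q_1}(Q)$ by $\lambda_1a/\Pi_{q_1}(Q)$ gives a test of level at most $a$ with power $\lambda_1a$ against $F_Q$. This holds for every $Q\in\mathcal C$. Hence (5) gives $F_G\varphi_{\mathcal C}\ge\lambda_1a$, that is, $F\varphi_{\mathcal C}\ge a/q_1$.

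Since $Ta\to\infty$, Chebyshev's inequality shows that $\varphi_{\mathcal C}$ passes the check in the algorithm with probability tending to one. In that case $\hat a\ge a$.

*Step 2: no bad test is selected.* Suppose $\varphi\in\mathcal L_{a'}$ has $F\varphi<(1+\gamma)a'/q$. By the Chernoff bound, it passes the check with probability at most $\exp(-\gamma^3na'/12)$. By Lemma 3 and (3), $|\mathcal L_{a'}|\le(2/\gamma)\exp(\gamma^3na'/24)$ for large $n$. The $i$th grid level satisfies $\gamma^3na'\ge1/\gamma+i$. So the probability that any such test passes is at most

$$\frac2\gamma\sum_{i\ge0}\exp\Big\{-\frac{1/\gamma+i}{24}\Big\}\longrightarrow0 .$$

*Step 3: the power.* With probability tending to one, $\hat a\ge a$ and $F\hat\varphi\ge(1+\gamma)\hat a/q$. Condition on held-out data for which this holds. Then $F_G\hat\varphi\ge\lambda a$, by (1).

The number of flagged hypotheses is binomial with mean $mF\hat\varphi$. As $\gamma^2m\hat a\to\infty$, this number is at least $m\hat a/q$ with probability tending to one. BH then rejects all flagged hypotheses.

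The number $n_1$ of non-nulls satisfies $\mathbb E[n_11_E]\le s\,\mathbb P(E)+\sqrt s$ for any event $E$, so the exceptional events cost $o(1)$ in power. Therefore

$$\mathrm{Pow}\ge\frac mn\lambda a-o(1)\ge(1-x)v-o(1)\ge\Pi(G)-\Delta_n-4x-o(1).$$

Since $x$ is arbitrary, the proof is complete. ∎

**Lemma 4.** *Set aside a uniformly random subset of the hypotheses, of fixed size. For the $m$ others, apply BH at level $q$ to $p_i=p(Z_i,U_i)$, where the $U_i$ are independent uniform variables. Suppose that the function $p$ depends only on the statistics set aside and that, given these, $\mathbb P(p_i\le t)\le t$ for null $i$ and all $t$. Then $\mathrm{FDR}\le qn_0/n$ for every fixed configuration of independent statistics, and the procedure is calibrated.*

*Proof.* Condition on the subset and its statistics. The BH theorem [3, 4] gives $\mathrm{FDR}\le qm_0/m$, where $m_0$ counts the remaining nulls. The first claim follows because $\mathbb E(m_0/m)=n_0/n$.

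In the mixture model, let $V_r$ count the remaining nulls with $p_i\le qr/m$, so that $V=V_R$. Conditionally, $V_r$ is binomial with mean at most $\pi_0qr$. For $x\in(0,1)$ and $t=x/2$,

$$\mathbb E\{V_r-(\pi_0q+x)r\}_+\le t^{-1}\exp\{r(e^t-1-t)-rtx\}\le(2/x)e^{-rx^2/4}.$$

Summing over $r\ge1$ gives $\mathbb EV\le(\pi_0q+x)\mathbb ER+8/x^3$. Take $x=s^{-1/4}$. Since $\mathbb ER\le s+\mathbb EV$, we first get $\mathbb ER=O(s)$, and then $\mathbb EV\le\pi_0q\,\mathbb ER+O(s^{3/4})$. ∎

### 4.2 When the Oracle Can Be Matched

Consider a single hypothesis, and count a type II error only when the likelihood ratio exceeds $n$. The minimax risk at level $\alpha$ is

$$\Psi_n(\alpha)=\min_{F_0\varphi\le\alpha}\ \sup_\theta\ \mathbb E_\theta\big[(1-\varphi)1_{\{k_\theta>n\}}\big]=\sup_Q\ \min_{F_0\varphi\le\alpha}\{F^\sharp_Q\varphi-F_Q\varphi\}. \tag{6}$$

The second equality is the minimax theorem.

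**Theorem 5.** *Assume (A3), and suppose that $\inf_\theta\|k_\theta-1\|_1\to0$. Then $\Delta_n\to0$ if and only if $\Psi_n(c\varepsilon)\to0$ for every $c>0$. If (A1) and (A2) also hold, this condition is therefore necessary and sufficient for some calibrated procedure to match the oracle uniformly over all priors.*

*Proof.* Let $\psi$ attain $\Pi^\sharp(Q)$, and let $\varphi_0$ attain $\Psi_n(\alpha)$. The test $\varphi=\max(\psi,\varphi_0)$ satisfies

$$F_Q\varphi\ge\Pi^\sharp(Q)-\Psi_n(\alpha),\qquad\lambda F_0\varphi\le\Pi^\sharp(Q)+\lambda\alpha. \tag{7}$$

If the condition holds, we can choose $\alpha=o(\varepsilon)$ with $\Psi_n(\alpha)\to0$. Lemma 2 then gives $\Pi(Q)\ge\Pi^\sharp(Q)-o(1)$ uniformly in $Q$.

Conversely, suppose that $\Psi_n(c\varepsilon)>y>0$ along a subsequence. Take $Q$ for which the inner minimum on the right of (6) exceeds $y$, and take $\theta_0$ with $\|k_{\theta_0}-1\|_1\to0$. Let $Q'$ give weight $w$ to $Q$ and weight $1-w$ to $\theta_0$, where $w=\min\{1,c(1-q)/(2q)\}$.

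The test $\varphi$ attaining $\Pi(Q')$ satisfies

$$(\lambda-1)F_0\varphi\le F_{Q'}\varphi-F_0\varphi\le w+o(1).$$

By (1), its level is eventually at most $c\varepsilon$. Thus $F^\sharp_{Q'}\varphi\ge\Pi(Q')+wy$. Since $\varphi$ is also feasible for the informed oracle, $\Delta_n\ge wy$ along the subsequence. ∎

## 5 Gaussian $z$-Values in Higher Dimensions

In this section $F_0=N(0,I_d)$, and each $P_\theta$ is the convolution of $F_0$ with a probability measure. This covers random effects $N(\mu,I_d+\Sigma)$ with $\Sigma\succeq0$. It also covers every *shift family*, where $P_\theta=N(\theta,I_d)$ and $\Theta\subset\mathbb R^d\setminus\{0\}$. A known null covariance is reduced to $I_d$ by a linear transformation. We write $\ell=\log(1/\varepsilon)$, and $\Phi$ for the standard normal distribution function.

### 5.1 General Sets of Effects

**Theorem 6.** *In the Gaussian setting above, the following hold.*

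1. *Condition (A3) holds, and (A1) holds for every $B\to\infty$ with $\log B=o(\sqrt{\log n})$.*
2. *For any shift family with $\log d=o(\sqrt{\log n})$, conditions (A1)–(A3) hold with $B=d\log n$.*
3. *If $\varepsilon\to0$, then $\Delta_n=\Psi_n(\varepsilon)+o(1)$.*
4. *If $\varepsilon\to0$, then every procedure with $\mathrm{FDR}\le q$ for all $G$, calibrated or not, has $\mathrm{Reg}\ge\Delta_n-q-o(1)$.*

The proof uses two known facts. Let $f:\mathbb R^d\to\mathbb R$ be convex with $F_0e^f=1$. By Ehrhard's inequality [9], the function $t\mapsto\Phi^{-1}(F_0(f\le t))$ is concave. By Theorem 1.4 of Gozlan, Madiman, Roberto and Samson [11], which they also credit to van Handel,

$$F_0(f\ge u)\le1-\Phi(\sqrt{2u})\le\frac{e^{-u}}{2\sqrt{\pi u}},\qquad u>0.$$

Both facts apply to $f=\log L_Q$, because $L_Q$ is a mixture of log-linear functions and is bounded by $e^{\|z\|^2/2}$. In particular, for every prior and every dimension,

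$$F_Q(e^u<L_Q\le e^{u+1})\le e^{u+1}F_0(L_Q>e^u)\le u^{-1/2}. \tag{8}$$

We need the following consequence for sparse signals.

**Lemma 7.** *Let $\varepsilon\to0$ and $A_Q=\{\varepsilon L_Q>\ell^3\}$. Uniformly in $Q$ and in tests $\varphi$ of level at most $\ell^2\varepsilon$,*

$$F_Q(\varphi1_{A_Q^c})=o(1)\qquad\text{and}\qquad F_Q\varphi\le\Pi(Q)+o(1).$$

*Moreover, $\Pi_{q_n}(Q)=F_Q(A_Q)+o(1)$ uniformly in $Q$ whenever $q_n\to q$.*

*Proof.* By (8), $F_Q(\ell^{-3}<\varepsilon L_Q\le\ell^3)=O(\log\ell/\sqrt\ell)$. The set $\{\varepsilon L_Q\le\ell^{-3}\}$ contributes at most $F_0\varphi/(\ell^3\varepsilon)\le1/\ell$ to $F_Q\varphi$. This proves the first statement.

By (1), every feasible test has level $O(\varepsilon)$, and $1_{A_Q}$ is feasible for large $n$. This gives the last statement, and the second follows from the other two. ∎

*Proof of Theorem 6.*

1. Condition (A1) follows from (8), with $Q$ a point mass. For (A3) we may pass to subsequences. The case $\varepsilon\to0$ is covered by Lemma 7, so we assume that $\lambda\to\lambda_\infty\in(1,\infty)$.

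   Suppose that (A3) fails. Then there are slopes $\lambda'\le\lambda''$, both tending to $\lambda_\infty$, and priors $Q$ whose oracle powers at these two slopes differ by at least some $x>0$. Let $\varphi$ be optimal for $\lambda'$, so that $F_Q\varphi\ge x$. Write $L=L_Q$ and $C_n=F_0(L-\lambda'')_+$.

   The test $(1-t)\varphi+t1_{\{L>\lambda''\}}$ is feasible for $\lambda''$ as soon as $tC_n\ge\lambda''-\lambda'$, and it loses at most $t$ in power. Taking $t=x/2$ shows that we must have $C_n\to0$.

   Put $\mu=\sqrt{\lambda_\infty}$. Then
   $$\lambda''F_0(L>\mu)+C_n\ge F_0(L-\mu)_+\ge F_Q\varphi-\mu F_0\varphi\ge x(1-\mu/\lambda').$$
   Hence $F_0(L>\mu)$ stays away from zero. By Markov's inequality, so does $F_0(L\le\sqrt\mu)$. The concave function $t\mapsto\Phi^{-1}(F_0(\log L\le t))$ is thus bounded below at $\frac12\log\mu$ and bounded above at $\log\mu$. It is therefore bounded above at $\log(2\lambda_\infty)$. So $F_0(L>2\lambda_\infty)$ stays away from zero, which contradicts $C_n\to0$.

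2. If $\|\theta\|>3\sqrt{\log n}$, then
   $$\|\min(k_\theta,n)\|_1\le F_0\sqrt{nk_\theta}=\sqrt n\,e^{-\|\theta\|^2/8}\le n^{-1/2}.$$
   One center therefore covers all such $\theta$. For the remaining parameters, use $\|k_\theta-k_{\theta'}\|_1\le\|\theta-\theta'\|$. A volume bound gives $N(\gamma)\le1+(1+6\sqrt{\log n}/\gamma)^d$ for large $n$. Thus $\log N(\gamma)=o(d\log n)$.

3. The test in (7), with $\alpha=\varepsilon$, has level $O(\varepsilon)$. By Lemma 7, $\Delta_n\le\Psi_n(\varepsilon)+o(1)$. In the other direction, $1_{A_Q}$ is feasible for the informed oracle, so
   $$\Pi^\sharp(Q)-\Pi(Q)\ge F^\sharp_Q1_{A_Q}-F_Q1_{A_Q}-o(1). \tag{9}$$
   By Markov's inequality, $F_0(A_Q)\le\varepsilon/\ell^3\le\varepsilon$. Taking the supremum over $Q$ and using (6) gives $\Delta_n\ge\Psi_n(\varepsilon)-o(1)$.

4. Let $\delta'$ agree with $\delta$ when $R\le\ell s$, and reject nothing otherwise. On $\{R>\ell s\}$ we have $1\le V/R+S/(\ell s)$, so this event has probability at most $q+1/\ell$. Hence $\mathrm{Pow}(\delta,G)\le\mathrm{Pow}(\delta',G)+q+o(1)$.

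   The test associated with $\delta'$ in Section 3 has level at most $\ell\varepsilon/\pi_0$. Lemma 7 therefore gives (2) for $\delta'$. Calibration was used only to prove (2), so $\mathrm{Reg}(\delta')\ge\Delta_n-o(1)$. ∎

For a shift family,

$$P_\theta(k_\theta>n)=\Phi\big(\|\theta\|/2-\log n/\|\theta\|\big),$$

which passes from 0 to 1 near $\|\theta\|=\sqrt{2\log n}$. So $\Psi_n$ is governed by the classical problem [13] of detecting a single effect in $\Theta$ whose norm is about this large or larger.

For example, let $\varepsilon$ be fixed and $\log d=o(\sqrt{\log n})$. Let $\Theta$ consist of the nonzero vectors with at most $r\le\sqrt d$ nonzero coordinates. The squared minimax separation radius of this set is of order $r\log(1+d/r^2)$ [7]. By Theorem 5, the oracle can be matched if this quantity is $o(\log n)$, and cannot be matched if its ratio to $\log n$ tends to infinity.

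### 5.2 Unrestricted Effects

Let $c_d(\alpha)$ be the upper $\alpha$-quantile of $\chi^2_d$. For independent $X\sim N(\rho,1)$ and $Y\sim\chi^2_{d-1}$, define

$$\Lambda_n=\sup_{\rho>0}\ \mathbb P\Big(X>\sqrt{2\log n},\ \ X^2+Y\le c_d(\varepsilon)\Big).$$

For an effect of norm $\rho$, $X$ is the $z$-value in the direction of the effect, and $X^2+Y=\|Z\|^2$.

**Theorem 8.** *Consider the shift family $\Theta=\mathbb R^d\setminus\{0\}$, and let $\varepsilon\to0$.*

1. *For any sequence of dimensions, $\Delta_n=\Lambda_n+o(1)$. This is the minimax regret among calibrated procedures, and it is attained with finite-sample FDR control.*
2. *Let $s=n^{1-\beta}$ with $0<\beta<1$, and let $d/\log n\to\kappa\in(0,\infty)$. Then*
$$\Lambda_n\to\begin{cases}0&\text{if }\ \frac\kappa2\log(1+2/\kappa)<1-\beta,\\[2pt]1&\text{if }\ \frac\kappa2\log(1+2/\kappa)>1-\beta.\end{cases}$$

*Proof.*

1. Write $t=\sqrt{2\log n}$ and $\rho=\|\theta\|$. The event $\{k_\theta>n\}$ equals $\{X>t+(\rho-t)^2/(2\rho)\}$. If $|\rho-t|\le t^{1/4}$, the extra term vanishes in the limit. Otherwise this event and $\{X>t\}$ both have probability near 0, or both near 1. Hence
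   $$\Lambda_n=\sup_\theta P_\theta\big(k_\theta>n,\ \|Z\|^2\le c_d(\varepsilon)\big)+o(1). \tag{10}$$
   Using the $\chi^2$ test in (6) gives $\Psi_n(\varepsilon)\le\Lambda_n+o(1)$. By Theorem 6, $\Delta_n\le\Lambda_n+o(1)$.

   Conversely, let $Q$ be uniform on the sphere of radius $\rho$. Then $L_Q$ increases with $\|z\|$. Since $F_0(A_Q)\le\varepsilon/\ell^3$, we have
   $$A_Q\subset\{\|z\|^2>c_d(\varepsilon/\ell)\}\subset\{\|z\|^2>c_d(\varepsilon)\}. \tag{11}$$
   Now (9) and (10) give $\Delta_n\ge\Lambda_n-o(1)$.

   The lower bound of Theorem 1 does not need (A2), so it applies for all $d$. The upper bound applies when $d\le\log^3n$. When $d>\log^3n$, take $\rho^2=3\log n$. Then $(\|Z\|^2-d)/\sqrt{2d}$ is asymptotically standard normal under both the null and the alternative, so $\Lambda_n\to1$. In this range the procedure that rejects nothing attains the bound.

2. By Cramér's theorem, $c_d(\varepsilon)/d\to y$, where $y>1$ solves $\frac\kappa2(y-1-\log y)=\beta$. If $\rho^2=r\log n$, then $(X^2+Y)/d\to1+r/\kappa$ in probability. Also, $\mathbb P(X>t)$ tends to 0 for $r<2$ and to 1 for $r>2$.

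   The probability of the first event in $\Lambda_n$ increases with $\rho$, and that of the second decreases. Thus $\Lambda_n\to0$ if $y<1+2/\kappa$, and $\Lambda_n\to1$ if $y>1+2/\kappa$. Substituting $1+2/\kappa$ into the equation for $y$ gives the stated conditions. ∎

The quantity $\frac d2\log(1+2\log n/d)$ is the Shannon capacity of $d$ Gaussian channels with total power $2\log n$. The transition occurs where $\log s$ equals this capacity. Capacity also marks a transition in estimating the centers of a random Gaussian mixture [23].

For $s=\sqrt n$, the critical dimension is about $0.80\log n$. Below it, one procedure matches the oracle for every prior. Above it, part 4 of Theorem 6 shows that every procedure with $\mathrm{FDR}\le q$ has regret at least $1-q-o(1)$.

### 5.3 An Explicit Approximation of the Oracle Procedure

Algorithm 1 relies on maximin tests that are not given in closed form. In the setting of Theorem 8, they can be replaced by the $\chi^2$ test and one pass of Newton's predictive recursion [19], which was applied to multiple testing in [18]. With a constant step size, this recursion is the Soft-Bayes algorithm [21], from which we borrow the telescoping argument below.

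Let $\vartheta_1,\dots,\vartheta_N$ be a minimal $(1/\log n)$-net of the ball of radius $3\sqrt{\log n}$. Write $k_j=k_{\vartheta_j}$ and $k_0=1$. Put $T=\lceil n/\log n\rceil$ and $\eta=\log(nN)/T$.

> **Algorithm 2: BH with a recursively learned score**
>
> 1. Set aside $T$ statistics $W_1,\dots,W_T$ at random. Put $w_0(0)=1-1/n$ and $w_0(j)=1/(nN)$ for $j\ge1$.
> 2. With $f_t=\sum_jw_t(j)k_j$, update for $t=1,\dots,T$:
> $$w_t(j)=w_{t-1}(j)\{1-\eta+\eta k_j(W_t)/f_{t-1}(W_t)\}.$$
> 3. Let $\bar f=T^{-1}\sum_{t=0}^{T-1}f_t$. For the $m=n-T$ remaining hypotheses, apply BH at level $q$ to
> $$p_i=\min\big\{1,\ 2F_0(\bar f\ge\bar f(Z_i)),\ 2F_0(\|\cdot\|\ge\|Z_i\|)\big\}.$$

**Theorem 9.** *Consider the shift family $\Theta=\mathbb R^d\setminus\{0\}$, with $\varepsilon\to0$ and $\log d=o(\sqrt{\log n})$. Then Algorithm 2 has $\mathrm{FDR}\le qn_0/n$, is calibrated, and has $\mathrm{Reg}\le\Lambda_n+o(1)$.*

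*Proof.* The first two claims follow from Lemma 4. For the third, note that $\eta\to0$ and $\log(n\eta)=o(\sqrt{\log n})$.

Since $w_T(j)\le1$, the logarithms of the $T$ update factors of $w(j)$ sum to at most $\log(1/w_0(j))$. The variable $W_t\sim F$ is independent of $f_{t-1}$, and $x\mapsto\log(1-\eta+\eta k/x)$ is convex. With $g_j=(1-\eta)\bar f+\eta k_j$, Jensen's inequality therefore gives

$$\mathbb E\int\log(g_j/\bar f)\,dF\le T^{-1}\log(1/w_0(j)).$$

Next, $\log(g_j/\bar f)\ge1-\bar f/g_j=\frac\eta{1-\eta}(k_j/g_j-1)$. Writing $h=dF/dF_0=\pi_0+\varepsilon L_G$, we obtain for large $n$

$$\mathbb E\int\frac h{g_0}\,dF_0\le1+\frac1n,\qquad \mathbb E\int\frac h{g_j}\,dP_{\vartheta_j}\le2\quad(j\ge1). \tag{12}$$

We use the first bound to control the null mass of $\{\bar f\ge\ell\}$. Since $h\ge\pi_0$ and $F_0g_0=1$, it yields $\mathbb E\int(g_0-1)^2/g_0\,dF_0\le4\varepsilon$. The integrand is at least $\ell/8$ on $\{\bar f\ge\ell\}$, so

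$$\mathbb E\,F_0(\bar f\ge\ell)\le32\varepsilon/\ell. \tag{13}$$

We use the second bound to control the part of the oracle region that both scores miss,

$$E=A_G\cap\{\bar f<\ell\}\cap\{\|z\|^2\le c_d(\varepsilon/\ell)\}.$$

On $E\cap\{k_j\le1/\eta\}$ we have $h/g_j\ge\ell^3/(\ell+1)\ge\ell$. By (12), the expected $P_{\vartheta_j}$-probability of this set is at most $2/\ell$. By (8), $P_{\vartheta_j}(1/\eta<k_j\le n)=o(1)$.

The shell $\{c_d(\varepsilon)<\|z\|^2\le c_d(\varepsilon/\ell)\}$ has null mass at most $\varepsilon$. By (11), it is disjoint from $A_Q$ when $Q$ is uniform on a sphere. By Lemma 7 and rotation invariance, its $P_\theta$-probability is $o(1)$ uniformly in $\theta$.

Combining these bounds with (10) gives $\mathbb E\,P_{\vartheta_j}(E)\le\Lambda_n+o(1)$. This extends to every $\theta$ in the ball, at a cost of $1/\log n$ in total variation. Outside the ball, $P_\theta(k_\theta\le n)=o(1)$, and the same bound follows from (10) and the shell estimate. Hence $\mathbb E\,F_G(E)\le\Lambda_n+o(1)$.

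Finally, let $\alpha=2F_0(\bar f\ge\ell)+2\varepsilon/\ell$. Every $Z_i\in A_G\setminus E$ has $p_i\le\alpha$. Either BH rejects all $p$-values that are at most $\alpha$, or there are fewer than $m\alpha/q$ of them. In both cases,

$$S\ge\#\{\text{non-null }i:p_i\le\alpha\}-m\alpha/q.$$

By (13) and Lemma 7,

$$\mathrm{Pow}\ge\frac mn\{F_G(A_G)-\Lambda_n-o(1)\}-\frac{66}{q\ell}=\Pi(G)-\Lambda_n-o(1),$$

uniformly in $G$. ∎

## 6 Discussion

Under (A1)–(A3), the minimax cost of an unknown alternative is $\Delta_n$, and finite-sample FDR control adds nothing to it in the limit. The cost comes from the strong signals. Those with likelihood ratio below $n$ can be learned from the other hypotheses. Those above $n$ may all be of different kinds, and in the worst case they must be detected by a test that does not know their parameters.

The results have several limitations. The error terms in the Gaussian case vanish slowly, and we make no claim about performance at particular sample sizes. Algorithm 1 establishes attainability but is not practical, and Algorithm 2 uses a dictionary of size $(\log n)^{O(d)}$. For dense signals, $\Delta_n$ is given by a variational formula, which we have not evaluated in closed form. Condition (A3) has been verified only in the Gaussian setting.

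Two extensions appear worthwhile. The first concerns families too large for (A2), such as bounded effects in a dimension comparable to $n$. There the lower bound remains valid but need not be tight. The second is dependence among hypotheses, under which held-out statistics no longer yield valid $p$-values automatically.
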